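# Lower Bounds for Sliced Optimal Partial Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced optimal partial transport (SOPT) averages one-dimensional partial transport costs over all directions. For unit masses, a single partial slice is now almost as cheap as sorting, which suggests that SOPT is no harder to compute than the sliced Wasserstein distance. In this paper, we show that the two behave very differently when the average must be accurate. We first construct weighted measures with $n$ atoms in $\mathbb R^d$ whose slice cost has $\Omega(n^{4(d-1)})$ quadratic pieces, the square of the balanced bound. Next, under the $k$-Orthogonal Vectors hypothesis, we prove that evaluating SOPT to inverse-polynomial accuracy takes time $n^{2d-o(1)}$. It takes time $n^{2d-2-o(1)}$ even for unit masses with at most one discarded point. The balanced distance needs only $\tilde O(n^{d+1})$ time. Finally, we give an algorithm showing that both the number of pieces and the weighted time bound have the correct exponent, four, in the plane.

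## 1 Introduction

Optimal partial transport (OPT) compares measures of different total mass by allowing mass to be discarded at a price. Bai, Schmitzer, Thorpe and Kolouri [1] gave a quadratic-time solver for OPT between unit masses on the line. They defined the SOPT distance by integrating over projections, and they estimate this integral by Monte Carlo sampling.

This method could be improved in two places. The first is the one-dimensional solver, which has since been brought to near-linear time [2, 3]. The second is the integration. For balanced transport the integral has a simple structure, because the optimal plan depends only on the order of the projected points. In the plane, one sweep through these orders replaces sampling altogether [4].

A partial plan also depends on which points are discarded, and that decision compares sums over long runs of matched pairs. We show that this decision makes the integral polynomially harder, however fast each slice is solved. Our contributions are the following.

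- We construct measures whose slice cost has $\Omega(n^{4(d-1)})$ pieces (Theorem 4.5). This bound is unconditional.
- We reduce $2d$-Orthogonal Vectors to evaluating SOPT in $\mathbb R^d$, and $(2d-2)$-Orthogonal Vectors to the unit-mass setting of [1] (Theorem 5.1). Under the corresponding hypothesis, the Monte Carlo factor $\varepsilon^{-2}$ cannot be improved beyond $\varepsilon^{-1}$ uniformly in the dimension (Corollary 5.2).
- In the plane, we prove a matching upper bound of $n^{4+\delta}$, for every $\delta>0$, on both the number of pieces and the time (Theorem 6.1).

The table lists the time needed for inverse-polynomial accuracy, up to factors $n^\delta$. Its lower bounds are conditional.

| | plane | $\mathbb R^d$ |
|---|---|---|
| balanced, any masses | $\le n^2$ | $\le n^{d+1}$ |
| partial, unit masses | between $n^2$ and $n^3$ | $\ge n^{2d-2}$ |
| partial, any masses | $n^4$ | $\ge n^{2d}$ |

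## 2 Related Work

**Partial transport on the line.** Bonneel and Coeurjolly [5] treat the case in which every source point is matched, and [1] allows discards on both sides. Chapel and Tavenard [2] compute all partial matchings for the cost $|x-y|$ in time $O(n\log n)$. Angrick et al. [3] obtain $O(pn\log^2n)$ for $|x-y|^p$ with integer $p$, and reduce $(\min,+)$-convolution to the case $p=\infty$. These complexity bounds concern a single slice.

**Integration over directions.** Carrière, Cuturi and Oudot [4] evaluate a planar sliced Wasserstein distance exactly in time $O(n^2\log n)$. Monte Carlo error bounds appear in [6], and other sliced unbalanced distances in [7]. We know of no earlier result that separates partial from balanced slicing in the number of pieces or in the time of evaluation.

**Matching under translation.** Rote bounded the number of optimal partial matchings along a line of translations; see [8]. Bringmann, Staals, Węgrzycki and van Wordragen [9] reduce Orthogonal Vectors to one-sided transport under translation. This is the closest earlier reduction, and we borrow its idea of letting one real parameter enumerate pairs of vectors.

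**Hardness hypotheses.** Several standard hypotheses were reported refuted in late 2026, including 3SUM, $(\min,+)$-convolution and the Strong Exponential Time Hypothesis; see [10, 11]. We use none of them. We use the $k$-Orthogonal Vectors hypothesis with polynomial dependence on the vector length, as formulated in [12]. To our knowledge it remains open. The reduction itself requires no hypothesis.

**Level sets.** Our algorithm splits a transport problem into binary problems. This idea goes back to Karp and Li [13] for the linear cost, and it is standard in total variation minimization [14]. The clamping recursion that solves the binary problems is also standard [15]. The additional work here is to control both as the points move.

## 3 Background of Sliced (Partial) Transport

An *input* consists of an integer $\lambda\ge1$ and measures $\mu=\sum\alpha_i\delta_{x_i}$, $\nu=\sum\beta_j\delta_{y_j}$ on $\mathbb R^d$ with integer coordinates and positive integer masses. The total number of listed atoms is $n$. As in [1], atoms may coincide. We write $|\mu|$ for total mass. The dimension $d\ge2$ is fixed, and constant factors may depend on it.

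**Sliced partial transport.** For measures on the line,
$$\mathrm{OPT}_\lambda(\mu,\nu)=\min_\gamma\int(x-y)^2\,d\gamma+\lambda(|\mu|+|\nu|-2|\gamma|),$$
where $\gamma\ge0$ has marginals dominated by $\mu$ and $\nu$. With $\sigma$ uniform on $\mathbb S^{d-1}$, put
$$f(\theta)=\mathrm{OPT}_\lambda(\langle\theta,\cdot\rangle_\#\mu,\langle\theta,\cdot\rangle_\#\nu),\qquad \mathrm{SOPT}_\lambda(\mu,\nu)=\int f\,d\sigma .$$
The *slice cost* $f$ is a minimum of finitely many quadratic forms. A *piece* of $f$ is a connected component of the set of directions near which $f$ equals a single quadratic form.

**One-sided transport.** Suppose $|\mu|\le|\nu|$, and split all atoms into units. For $g\in\mathbb R^d$, let $W_{\mu,\nu}(g)$ be the least value of $\sum\langle g,x-y\rangle^2$ over matchings that cover all source units. This function is homogeneous of degree two. If $\lambda$ is at least the squared diameter of the input, then matching two free units always lowers the cost, so
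$$f(\theta)=\lambda(|\nu|-|\mu|)+W_{\mu,\nu}(\theta).\tag{1}$$
All our examples use such a $\lambda$. The lower bounds therefore hold for the model of [5] as well.

**Orthogonal vectors.** In $k$-OV we are given $k$ lists of $h$ vectors in $\{0,1\}^w$. A tuple with one vector from each list is *orthogonal* if no coordinate equals $1$ in all of its vectors. The task is to decide whether an orthogonal tuple exists. The *$k$-OV hypothesis* states that for no $k\ge2$ and $\delta>0$ can a randomized algorithm do so in time $h^{k-\delta}\mathrm{poly}(w)$.

## 4 Hard Empirical Measures

We project along vectors $(1,t)$ with $t\in\mathbb R^{d-1}$. Fix a large integer $h$ and let $M\in\{1,h^2\}$. The target will have $M$ more units of mass than the source. We index these surplus units by a *level* $\ell\in[1:M]$.

The direction and the level together select up to $2d$ indices in $[0:h-1]$. Put $u_r=h^2t_r$ for $1\le r<d$, and write
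$$\ell-1=i_0+hj_0,\qquad \lfloor u_r\rfloor=i_r+hj_r .$$
If $u_r\notin[0,h^2)$, set $i_r=j_r=0$. Let $\Lambda(u)=2\,\mathrm{dist}(u,\mathbb Z)$ on $[0,h^2]$, and $\Lambda(u)=0$ elsewhere.

### 4.1 Blocks and Signals

**Definition 4.1.** A *block* consists of $N\ge M$ offsets $\xi_1,\dots,\xi_N\in\mathbb R^d$ and rational weights $\Delta_M,\dots,\Delta_N\ge0$ with sum $2$ and $\Delta_M,\Delta_N>0$. Let $x_1(t)\le\dots\le x_N(t)$ be the numbers $\langle(1,t),\xi_p\rangle$ in sorted order. The *signal* of the block is
$$Z(\ell,t)=\sum_{p=M}^N\Delta_p\,x_{p+1-\ell}(t).$$

Every signal is non-increasing in $\ell$. Scaling the offsets multiplies the signal by any positive constant. Translating them by $(a/2)e_1$ adds the constant $a$.

**Lemma 4.2.** Let $a,b\in\{0,1\}^h$ and $c\in\{-1,0,1\}^h$. The following functions are signals:

1. $\pm a_{i_r}b_{j_r}\Lambda(u_r)$, for $1\le r<d$;
2. $c_{i_0}-3\ell$, when $M=h^2$;
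3. $c_{j_0}-3j_0$, when $M=h^2$.

Each block has $N=O(hM)$, with $O(h)$ distinct offsets and $O(h)$ nonzero weights. All weights are multiples of $1/(12h)$.

*Proof.* It suffices to obtain each function up to an additive constant.

(1) Write $u=u_r$, and let
$$I=\bigcup_{i=0}^{h-1}[i,\,i+a_i/2],\qquad J=\bigcup_{j=0}^{h-1}[hj,\,hj+b_j/2].$$
Consider the $4h$ endpoints of the intervals of $I-u/2$ and $u/2-J$, where a degenerate interval contributes two. They are affine functions of $t$ with a constant sum. Let $z_1\le\dots\le z_{4h}$ be their sorted values.

Apart from endpoints, a point lies in exactly one of the two sets when an odd number of endpoints lie to its left. Hence
$$\sum_p(-1)^pz_p=|I|+|J|-2|I\cap(u-J)|=|I|+|J|-a_{i_r}b_{j_r}\Lambda(u).$$
The last equality holds because the pair $(i,j)$ contributes to $|I\cap(u-J)|$ a tent of height $a_ib_j/2$ on $[i+hj,\,i+hj+1]$.

Take offsets that project to $4h$ times the endpoints, each repeated $M$ times. Let $\Delta_{pM}=(2\mp(-1)^p)/(4h)$ for $1\le p\le4h$, and let the other weights vanish. The signal is $\sum_p(2\mp(-1)^p)z_p$, as required.

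(2) Take $N=M+h-1$ and offsets on the first axis with $x_p=\frac{3h}2\lfloor p/h\rfloor$. With $c_h=c_0$, put
$$\Delta_{M+i}=\frac{2(3+c_i-c_{i+1})}{3h},\qquad 0\le i<h.$$
These weights are positive and sum to $2$. For $\ell<M$, the difference $x_{M+i+1-\ell}-x_{M+i-\ell}$ is nonzero only for $i=i_0$. Thus $Z(\ell)-Z(\ell+1)=3+c_{i_0}-c_{i_0+1}$, which is also the decrement of $c_{i_0}-3\ell$.

(3) Take $N=M$, $\Delta_M=2$ and $x_{M+1-\ell}=(c_{j_0}-3j_0)/2$. These values are sorted, because $c_j-3j$ decreases with $j$. ∎

### 4.2 Chains of Blocks

We now arrange blocks in a row, so that each surplus unit must be discarded at the boundary of a block. Its best position computes a maximum.

**Proposition 4.3.** Let $S_0,\dots,S_q$ be functions of $(\ell,t)$ such that each $S_{e-1}-S_e$ is a nonempty sum of signals. For every sufficiently large $\Theta$ there are measures $\mu,\nu,\nu^\circ$, with $|\nu^\circ|=|\mu|$ and $|\nu|=|\mu|+M$, such that
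$$W_{\mu,\nu^\circ}(1,t)-W_{\mu,\nu}(1,t)=2\Theta\sum_{\ell=1}^M\Big(\max_eS_e(\ell,t)-S_q(\ell,t)\Big)\qquad(|t|\le h).\tag{2}$$

*Proof.* **Signals.** List the signals of $S_0-S_1$, then those of $S_1-S_2$, and so on, as $Z_1,\dots,Z_T$. Within each sum, add a constant $\Omega$ to the first signal and subtract it from the last. Each $S_e-S_q$ is a suffix sum of this list. For large $\Omega$, every other suffix sum is negative when $|t|\le h$. Therefore
$$\max_eS_e-S_q=\max_{0\le\tau\le T}\ \sum_{\tau'>\tau}Z_{\tau'}.\tag{3}$$

**Measures.** For each block and $1\le p\le N+M$, put $y_p=-1+\sum_{p'<p}\Delta_{p'}$, where undefined weights are zero. Then $y_p=-1$ for $p\le M$, $y_p=1$ for $p>N$, and $|y_p|<1$ otherwise. Block $\tau$ contributes

- a source unit at $(2\tau-1)\Theta e_1+\xi_p$ for $1\le p\le N$, and
- an *inner* target unit at $(2\tau-1+y_p)\Theta e_1$ for $M<p\le N$.

In addition, $\nu$ has an atom of mass $M$, called a *port*, at $2\tau\Theta e_1$ for $0\le\tau\le T$. The measure $\nu^\circ$ omits the last port. The total masses are as stated.

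**Leading order.** Write a projected source as $\Theta P+x$, where $P=2\tau-1$ is its block centre, and write its partner as $\Theta Q$. A matching costs
$$\Theta^2\sum(P-Q)^2+2\Theta\sum x(P-Q)+\sum x^2.\tag{4}$$
The third sum does not depend on the matching. For large $\Theta$, an optimal matching minimizes the first sum, and then the second.

A target's squared distance to the nearest centre is $1$ for a port and less than $1$ for an inner target. Exactly $M$ units of $\nu$ are unused. So the first sum is minimal exactly when each block uses all its own inner targets and takes its other $M$ units from the two adjacent ports.

Suppose block $\tau$ takes $s_\tau$ units from its right port. The port capacities read $s_\tau+(M-s_{\tau+1})\le M$, so the possible choices are $0\le s_1\le\dots\le s_T\le M$. For $\nu^\circ$, all $s_\tau$ are zero.

**Next order.** A block that takes $s$ units from the right uses the targets $y_{1+s},\dots,y_{N+s}$. Sorted pairing is optimal, and it contributes $-2\Theta C(s)$ to (4), where $C(s)=\sum_px_py_{p+s}$. Moreover, $C(\ell)-C(\ell-1)=Z(\ell,t)$. The left side of (2) is thus
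$$2\Theta\max_{s_1\le\dots\le s_T}\ \sum_{\ell=1}^M\ \sum_{\tau:\,s_\tau\ge\ell}Z_\tau(\ell,t).$$
Each set $\{\tau:s_\tau\ge\ell\}$ is a suffix, so (3) gives "$\le$" in (2).

For the reverse inequality, let $\tau(\ell)$ be the largest maximizer in (3). For $\tau<\tau(\ell)$, the sum $Z_{\tau+1}+\dots+Z_{\tau(\ell)}$ is at most zero at level $\ell$, and hence also at level $\ell+1$. So $\tau(\ell+1)\ge\tau(\ell)$. The choice $s_\tau=\#\{\ell:\tau(\ell)<\tau\}$ then attains all $M$ maxima at once. ∎

**Remark 4.4 (size).** We use Proposition 4.3 with $O(w)$ signals from Lemma 4.2, where $w\le h$. Each is multiplied by a positive integer and shifted by a multiple of $1/4$, both at most $h^{O(1)}$ in absolute value. Here and below, the exponent in $h^{O(1)}$ is absolute, provided $h$ is large in terms of $d$.

The measures then have $O(wh)$ listed atoms, and for $M=1$ all of them have unit mass. The offsets, the masses and $\Omega$ are $h^{O(1)}$. The first sum in (4) is a multiple of $(12h)^{-2}$, and the second is at most $h^{O(1)}$ in absolute value. We may therefore take $\Theta=12h^{c_1}$ for an absolute integer $c_1\ge2$.

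All coordinates are multiples of $1/8$. Scaling by $8$ makes them integers and multiplies $W$ by $64$, and we leave this step implicit. The input can be written down in time $\tilde O(wh)$.

### 4.3 The Number of Pieces

For $M=h^2$ define
$$v_r(\ell,t)=6h^2\big(2\Lambda(u_r)-1\big)-3\ell-3j_0 .$$
By Lemma 4.2, $v_r$ is a sum of three signals. The number $3\ell+3j_0$ increases strictly with $\ell$ and lies in $(1,6h^2-1)$. Consequently, for each $\ell$:

- $v_r$ vanishes twice in each of the $h^2$ unit intervals of $u_r$, with slopes $\pm24h^2$ in $u_r$;
- $1/2<\Lambda(u_r)<1$ whenever $|v_r|\le1$.

Different levels have different zeros.

**Theorem 4.5.** For every $d\ge2$ there are inputs with at most $n$ atoms whose slice cost has $\Omega(n^{4(d-1)})$ pieces.

*Proof.* For each $r$, apply Proposition 4.3 to the sequence $(v_r,0)$, obtaining $\mu_r,\nu_r,\nu_r^\circ$. Place the $d-1$ pairs $(\mu_r,\nu_r)$ so far apart along $e_1$ that no optimal matching joins two of them when $|t|\le h$. Their union has $O(h)$ atoms, and
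$$W_{\mu,\nu}(1,t)=\sum_{r=1}^{d-1}\Big(W_{\mu_r,\nu_r^\circ}(1,t)-2\Theta\sum_{\ell=1}^{h^2}\max\{v_r(\ell,t),0\}\Big).$$
The $r$th summand depends only on $t_r$. By (4), its first term is a polynomial as long as the order within each block is fixed, and this order changes only when $2u_r\in\mathbb Z$. Its second term has $2h^4$ kinks in $(0,1)$, none of them with $2u_r\in\mathbb Z$.

The resulting hyperplanes of non-differentiability enclose $(2h^4-1)^{d-1}$ boxes. By (1), each box contains a different piece of $f$. ∎

In comparison, a balanced plan is constant on each cell of an arrangement of $O(n^2)$ hyperplanes through the origin. The balanced slice cost therefore has $O(n^{2(d-1)})$ pieces, whatever the masses.

## 5 Hardness of Sliced Optimal Partial Transport

**Theorem 5.1.** There is an absolute constant $c$ with the following property. Let $d\ge2$ and $\gamma>1$. Suppose that a possibly randomized algorithm computes $\mathrm{SOPT}_\lambda$ in $\mathbb R^d$ with additive error $n^{-2d}$ in time $O(n^\gamma)$, on all inputs whose numbers are at most $n^c$ in absolute value. Then $2d$-OV can be decided in time $h^\gamma\mathrm{poly}(w)$.

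If the algorithm works only for unit masses with $|\nu|-|\mu|\in\{0,1\}$, then $(2d-2)$-OV can be decided in that time.

*Proof.* We may assume that $h$ is large and $2\le w\le h$. Indeed, a zero coordinate can be appended, and for $w>h$ exhaustive search takes time $\mathrm{poly}(w)$.

In the weighted case, call the lists $(a^r_i)_i$ and $(b^r_j)_j$ for $0\le r<d$, and take $M=h^2$. In the unit-mass case, omit $r=0$ and take $M=1$. A pair $(\ell,t)$ selects the tuple of vectors $a^r_{i_r},b^r_{j_r}$.

**Step 1: encoding the vectors.** For $e\in[1:w]$, let
$$\varphi_e(\ell,t)=-\sum_{r=1}^{d-1}\big(1-a^r_{i_r}[e]\,b^r_{j_r}[e]\big)\Lambda(u_r)-\big(2-a^0_{i_0}[e]-b^0_{j_0}[e]\big),$$
with the last bracket omitted when $M=1$. If the selected tuple is not orthogonal, then some $\varphi_e$ is zero. If it is orthogonal and all $\Lambda(u_r)\ge1/2$, then every $\varphi_e\le-1/2$.

With $v=v_1$, define the sequence
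$$S=\begin{cases}(\varphi_1,\dots,\varphi_w),&M=1,\\ (3wv-1,\ \varphi_1-v,\ \varphi_2-2v,\ \dots,\ \varphi_w-wv,\ -3wv-1),&M=h^2.\end{cases}$$
Let $S^+$ be $S$ with the constant $-1/4$ inserted just before the term containing $\varphi_1$.

Both sequences satisfy the assumption of Proposition 4.3. For $M=1$, each consecutive difference is a constant plus signals of type 1 in Lemma 4.2. For $M=h^2$, it also contains a positive integer multiple of $v$ and terms $c_{i_0}+c'_{j_0}$ with $c,c'\in\{-1,0,1\}^h$. These terms combine with one copy of $-3\ell-3j_0$ to form signals of types 2 and 3.

Now consider
$$\Phi(t)=\sum_{\ell=1}^M\big(\max S^+-\max S\big)=\sum_{\ell=1}^M\big(-\tfrac14-\max S\big)_+\ \ge0 .$$
We claim the following.

- **(No)** If there is no orthogonal tuple, then $\Phi\equiv0$.
- **(Yes)** If there is one, then $\Phi\ge1/8$ on a subset of $[0,1]^{d-1}$ of volume $\Omega(h^{-2d-1})$.

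For $M=1$ both claims follow from the two properties of $\varphi_e$, because $\Lambda\ge1/2$ on half of each unit interval.

Let $M=h^2$. For (No), choose $e$ with $\varphi_e=0$. If $|v|\le1/(4w)$, then $\varphi_e-ev\ge-1/4$. Otherwise $3w|v|-1>-1/4$. In both cases $\max S\ge-1/4$.

For (Yes), fix the level and the unit cell of $u$ that select an orthogonal tuple. Restrict to $|v|\le1/(8w)$ and to $\Lambda(u_r)\ge1/2$ for $r\ge2$. Then $\Lambda(u_1)>1/2$ as well, and $\max S\le-3/8$. The corresponding set of $t$ has volume
$$h^{-2(d-1)}\,2^{-(d-2)}\,(48wh^2)^{-1}=\Omega(h^{-2d-1}).$$

**Step 2: four transport problems.** Apply Proposition 4.3 to $S^+$ and to $S$ with the same $\Theta$. Let $\Psi(g)$ be the difference $W_{\mu,\nu^\circ}(g)-W_{\mu,\nu}(g)$ for $S^+$, minus the same difference for $S$. Write $g=(g_1,g')$. The two sequences have the same last term, so by homogeneity
$$\Psi(g)=2\Theta\,g_1^2\,\Phi(g'/g_1)\qquad\text{when }g_1\ne0\text{ and }|g'|\le h|g_1|.\tag{5}$$
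For all $g$ we have $|\Psi(g)|\le h^{c_2}|g|^2$, where $c_2$ is an absolute integer.

**Step 3: suppressing the other directions.** Let $W$ be one of the four cost functions. Multiplying coordinates $2,\dots,d$ of its input by an integer $j$ gives the cost function $W_j(g)=W(g_1,jg')$. By substitution and polar coordinates,
$$\int W(g)\,e^{-(j^2g_1^2+|g'|^2)/2}\,dg=j^{-3}\int W_j(g)\,e^{-|g|^2/2}\,dg=j^{-3}(2\pi)^{d/2}\,d\int W_j\,d\sigma .\tag{6}$$
By (1), one call to the assumed algorithm estimates the last integral.

Put $m=d+c_2$. Let $\chi(g)$ be $(-1)^m$ times the divided difference of $s\mapsto e^{-(sg_1^2+|g'|^2)/2}$ at the nodes $1^2,\dots,(m+1)^2$. This is a linear combination of the weights in (6), with coefficients depending only on $d$. The mean value theorem for divided differences gives
$$\frac{(g_1^2/2)^m}{m!}\,e^{-(m+1)^2|g|^2/2}\ \le\ \chi(g)\ \le\ \frac{(g_1^2/2)^m}{m!}\,e^{-|g|^2/2}.\tag{7}$$
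Each of the $4(m+1)$ inputs has between $h$ and $O(wh)$ listed atoms. Its numbers, including $\lambda$, are at most $h^c$ for an absolute $c$. The calls therefore give $\int\Psi\chi\,dg$ with error $O(h^{-2d})$. If the algorithm is randomized, we take medians of a constant number of repetitions.

**Step 4: the gap.** On the cone $|g'|>h|g_1|$, the upper bound in (7) shows that the contribution to $\int\Psi\chi$ is $O(h^{c_2-2m})=O(h^{-2d})$. By (5), the remaining directions contribute
$$2\Theta\int_{|t|\le h}\Phi(t)\int_{\mathbb R}|g_1|^{d+1}\chi(g_1,g_1t)\,dg_1\,dt .$$
In case (No) this is zero. By (7), the inner integral is bounded below by a positive constant on $[0,1]^{d-1}$. Since $\Theta\ge h^2$, the contribution in case (Yes) is $\Omega(h^{1-2d})$. For large $h$ the estimate separates the two cases. The total time is $O((wh)^\gamma)$. ∎

**Corollary 5.2.** Assume the $k$-OV hypothesis, let $\delta>0$, and consider inputs with numbers at most $n^c$.

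1. For each $d\ge2$, additive error $n^{-2d}$ cannot be achieved in time $O(n^{2d-\delta})$. For unit masses it cannot be achieved in time $O(n^{2d-2-\delta})$.
2. For every $C$ there is a dimension $d$ in which additive error $\varepsilon$ cannot be achieved in time $O(n^C\varepsilon^{-1+\delta})$, even for unit masses.

*Proof.* Part 1 follows from Theorem 5.1. For part 2, take $\varepsilon=n^{-2d}$. The exponent of $n$ becomes $C+2d(1-\delta)$, which is less than $2d-2$ once $d>(C+2)/(2\delta)$. ∎

On these inputs $0\le f\le n^{O(1)}$, so Monte Carlo sampling needs $n^{O(1)}\varepsilon^{-2}$ slices, with an exponent independent of $d$. Part 2 says that no method with such a dependence on $n$ can gain more than a square root in its dependence on $\varepsilon$.

## 6 A Near-Quartic Time Algorithm

**Theorem 6.1.** Let $d=2$ and $\delta>0$. The slice cost of every input has $O(n^{4+\delta})$ pieces. For $L$-bit inputs, $\mathrm{SOPT}_\lambda$ can be computed with error $2^{-L}$ in time $n^{4+\delta}\mathrm{poly}(L)$. For unit masses, both exponents can be lowered to $3+\delta$.

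The theorem covers every $\lambda$, with discards on both sides. The algorithm has three steps.

1. Cut the circle into $O(n)$ windows, each containing at most $n$ exchanges in the sorted order.
2. In each window, write the slice cost as a sum of binary optimization problems on a path. At most $O(n^2)$ of them are distinct.
3. Solve each binary problem for the whole window in time $O(n^{1+\delta})$, and integrate the result.

Appendix A gives the proof. The following comparison is proved in Appendix B.

**Proposition 6.2.** For $L$-bit inputs with $|\mu|=|\nu|$, the squared sliced Wasserstein distance $\int W_{\mu,\nu}\,d\sigma$ can be computed with error $2^{-L}$ in time $n^{d+1}\mathrm{poly}(L,\log n)$. In the plane, time $n^2\mathrm{poly}(L,\log n)$ suffices.

## 7 Conclusion and Future Work

Allowing mass to be discarded raises the worst-case number of pieces of a planar slice cost from at most quadratic to $n^{4+o(1)}$. Under the $k$-OV hypothesis, the time for accurate evaluation rises in the same way. Under that hypothesis, partial slicing is polynomially harder than balanced slicing in every dimension $d\ge2$, and for unit masses in every dimension $d\ge4$.

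Two gaps remain. We have no matching algorithm for $d\ge3$. For unit masses in the plane, we only place the exponent between two and three. Our lower bounds also do not limit the use of a few random slices when coarse accuracy is enough.

## References

[1] Y. Bai, B. Schmitzer, M. Thorpe, S. Kolouri. Sliced optimal partial transport. CVPR 2023; arXiv:2212.08049.

[2] L. Chapel, R. Tavenard. One for all and all for one: efficient computation of partial Wasserstein distances on the line. ICLR 2025.

[3] S. Angrick, J. Conradi, M. Csikós, N. Hastrich, D. Mittal, A. Nusser, K. Onak, S. Raghvendra. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875.

[4] M. Carrière, M. Cuturi, S. Oudot. Sliced Wasserstein kernel for persistence diagrams. ICML 2017.

[5] N. Bonneel, D. Coeurjolly. SPOT: sliced partial optimal transport. ACM Trans. Graph., 2019.

[6] S. Nietert, R. Sadhu, Z. Goldfeld, K. Kato. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. arXiv:2210.09160.

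[7] C. Bonet, K. Nadjahi, T. Séjourné, K. Fatras, N. Courty. Slicing unbalanced optimal transport. arXiv:2306.07176.

[8] R. Ben-Avraham, M. Henze, R. Jaume, B. Keszegh, O. E. Raz, M. Sharir, I. Tubis. Partial-matching and Hausdorff RMS distance under translation: combinatorics and algorithms. arXiv:1411.7273.

[9] K. Bringmann, F. Staals, K. Węgrzycki, G. van Wordragen. Fine-grained complexity of Earth Mover's Distance under translation. SoCG 2024.

[10] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[11] Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, Section 1.3.

[12] The fine-grained complexity of bounded-variable first-order queries revisited. arXiv:2612.20017, Section 2.2.

[13] R. M. Karp, S.-Y. R. Li. Two special cases of the assignment problem. Discrete Math., 1975.

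[14] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. J. ACM, 2001.

[15] N. A. Johnson. A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. J. Comput. Graph. Statist., 2013.

[16] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. Mem. Amer. Math. Soc., 2019.

[17] M. Sharir, P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications.* Cambridge University Press, 1995.

[18] H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. SIAM J. Comput., 1986.

## A Correctness and Complexity of the Planar Algorithm

The notation of this appendix is independent of Sections 4 and 5.

### A.1 Correctness

Let $z_1<\dots<z_n$ be atoms on the line, each belonging to $\mu$ or to $\nu$. *Gap* $g$ lies between $z_g$ and $z_{g+1}$, and gaps $0$ and $n$ are unbounded. Let $F_g$ and $G_g$ be the source and target masses of $z_1,\dots,z_g$, and let $H_g=F_g-G_g$. For $g\le g'$ put
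$$J_{gg'}=[F_g-G_{g'},\ F_{g'}-G_g].$$
This interval contains $H_g,\dots,H_{g'}$. It grows with $g'$ and shrinks with $g$, and $J_{gg}=\{H_g\}$.

For $1\le g\le g'<n$, let $\omega_{gg'}>0$ be twice the area of the set of pairs $z<z'$ with $z$ in gap $g$ and $z'$ in gap $g'$. For $D\in\mathbb Z^{n+1}$ with $D_0=H_0$ and $D_n=H_n$, define
$$E(D)=\sum_{g=1}^{n-1}\phi_g(D_g)+\lambda\sum_{g=1}^n|D_g-D_{g-1}|,\qquad \phi_g(x)=\sum_{g'=g}^{n-1}\omega_{gg'}\,\mathrm{dist}(x,J_{gg'}).$$
Each $\phi_g$ is convex, with unique minimizer $H_g$.

**Lemma A.1.** $\mathrm{OPT}_\lambda(\mu,\nu)=\min E$.

*Proof.* Let $\mu'\le\mu$ and $\nu'\le\nu$ have equal mass and cumulative masses $F',G'$. Their monotone coupling sends mass $(F'_g-G'_{g'})_+$ from the left of gap $g$ to the right of gap $g'$, and symmetrically in the other direction. For $x<y$, the cost $(y-x)^2$ is twice the area of $\{x<z<z'<y\}$. This gives the known formula (see [16]) for the cost of that coupling:
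$$\sum_{g\le g'}\omega_{gg'}\big[(F'_g-G'_{g'})_++(G'_g-F'_{g'})_+\big].\tag{8}$$
Put $D=H-(F'-G')$. Its total variation is the discarded mass. Moreover,
$$F_g-G_{g'}-D_g\le F'_g-G'_{g'},\qquad D_g-F_{g'}+G_g\le G'_g-F'_{g'}.\tag{9}$$
The two slacks are the target mass and the source mass, respectively, discarded among $z_{g+1},\dots,z_{g'}$. Applying (8) and (9) to an integral optimal plan [1, Theorem 4.1] gives $\min E\le\mathrm{OPT}_\lambda$.

Conversely, let $D$ minimize $E$, and suppose $D_{i-1}<D_i$. If $D_i>H_i$, lowering $D_i$ by one decreases $\phi_i$ without increasing the variation. If $D_{i-1}<H_{i-1}$, raising $D_{i-1}$ has the same effect. Hence $H_{i-1}\le D_{i-1}<D_i\le H_i$, so $z_i$ is a source atom whose mass is at least the jump. Likewise, a downward jump occurs at a target atom of sufficient mass, with $H_i\le D_i$.

Discard these jumps to obtain $\mu',\nu'$ with $F'-G'=H-D$. If target mass is discarded at $z_i$ with $g<i\le g'$, then $F'_g-G'_{g'}\le H_i-D_i\le0$. So the two sides of the first inequality in (9) always have equal positive parts. The same holds for the second. This plan therefore costs $E(D)$. ∎

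Fix a level $\ell\in\mathbb Z+\frac12$, and put $s_g=\mathbf 1[H_g>\ell]$. For $1\le g<n$, let $i(g)$ be the least $i\in(g,n]$ with $\ell\in J_{gi}$, or $\infty$ if there is none. The function $i(g)$ is non-decreasing. For $2\le i\le n$ define the telescoping sum
$$\rho_{i-1}=\sum_{g:\,i(g)=i}\big[(z_i-z_g)^2-(z_i-z_{g+1})^2\big],\tag{10}$$
and let
$$B_\ell=\min\Big\{\sum_{g=1}^{n-1}\rho_g|b_g-s_g|+\lambda\sum_{g=1}^n|b_g-b_{g-1}|\ :\ b\in\{0,1\}^{n+1},\ b_0=s_0,\ b_n=s_n\Big\}.$$
Note that $B_\ell=0$ unless $-|\nu|<\ell<|\mu|$.

**Lemma A.2.** $\mathrm{OPT}_\lambda(\mu,\nu)=\sum_\ell B_\ell$. This also holds when atoms coincide, with ties ordered arbitrarily.

*Proof.* Let $E_\ell$ be the objective of $B_\ell$ with $\rho_g$ replaced by
$$\hat\rho_g=\sum_{g\le g'<n:\ \ell\notin J_{gg'}}\omega_{gg'}.$$
For integer $x$, $\mathrm{dist}(x,J_{gg'})$ counts the levels between $H_g$ and $x$ that lie outside $J_{gg'}$. Hence $E(D)=\sum_\ell E_\ell(\mathbf 1[D>\ell])$.

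The coefficient of $b_g$ in the first sum of $E_\ell$ is $\phi_g(\ell+\frac12)-\phi_g(\ell-\frac12)$, which is non-decreasing in $\ell$. Let $\ell<\ell'$, and let $b,b'$ be admissible for these two levels. Then so are $b\vee b'$ and $b\wedge b'$, respectively, and submodularity of the variation gives
$$E_\ell(b\vee b')+E_{\ell'}(b\wedge b')\le E_\ell(b)+E_{\ell'}(b').$$
Minimizers with the fewest ones therefore decrease with $\ell$. They are the level sets of a single $D$, so $\min E=\sum_\ell\min E_\ell$.

It remains to replace $\hat\rho$ by $\rho$. Call a maximal interval on which $s_g$ is constant a *run*. If $b$ agrees with $s$ somewhere in a run, then making it agree throughout that run increases neither sum. So, for any nonnegative weights, the minimum depends only on the total weight of each run other than the first and the last.

Suppose $g$ is not in the last run, and the next run begins at $j$. Then $\ell$ lies between $H_{j-1}$ and $H_j$, so $i(g)\le j$. Thus gap $i(g)-1$ is in the same run as $g$. Also, whenever $i(g)$ is finite, $\hat\rho_g$ is the term of $g$ in (10). Passing from $\hat\rho$ to $\rho$ therefore preserves the relevant totals, and $\min E_\ell=B_\ell$.

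For a fixed order, both sides of the identity are continuous in $z_1,\dots,z_n$. This covers ties. ∎

### A.2 Complexity

In this subsection, piecewise quadratic functions on an interval may be discontinuous. We use the following fact [17]: the upper or lower envelope of $P$ arcs of quadratic polynomials has $O(P\log P)$ pieces and can be computed in $O(P\log^2P)$ operations.

**Lemma A.3.** Let $a_1(t),\dots,a_s(t)$ be piecewise quadratic with $K$ pieces in total, and let $\lambda(t)>0$ be quadratic. For every $\delta>0$, the function
$$\mathrm{val}(a)=\min_{b\in\{0,1\}^s}\ \sum_ja_jb_j+\lambda\sum_j|b_{j+1}-b_j|$$
has $O(K^{1+\delta})$ pieces and can be computed in $O(K^{1+\delta})$ operations.

*Proof.* **Suffix sums.** Let $T_j=a_{j+1}+\dots+a_s$. We first prove the bounds for $\max_jT_j$; the minimum is symmetric. Organize the indices in a tree of arity $r=\lceil K^{\delta/2}\rceil$ and depth $O(1/\delta)$.

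The largest suffix sum of a node is the envelope of at most $r$ functions. Each is the largest suffix sum of one child plus the total of the later children. If the nodes at one depth have $P$ pieces together, then their parents have $O((P+rK)\log K)$. The root thus has $rK(\log K)^{O(1/\delta)}=O(K^{1+\delta})$ pieces, and the same bound holds for the time.

**Clamping.** Let $V_0=0$, and let $V_j$ be the projection of $V_{j-1}+a_j$ onto $[-\lambda,\lambda]$. Let $P(K)$ be the largest number of pieces of $V_s$ over inputs with at most $K$ pieces.

Fix a small $\eta\in(0,1/2]$. Choose $i$ so that the functions before $a_i$ have at most $\eta K$ pieces, and those after it have at most $(1-\eta)K$. The value $V_s$ is obtained by projecting $V_i+T_i$ successively onto the intervals $[T_j-\lambda,T_j+\lambda]$ for $j>i$. There are two cases.

- If these intervals have a common point, the composition is the projection onto their intersection.
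- Otherwise the composition is constant. Then $V_s$ equals the value obtained from $a_{i+1},\dots,a_s$ alone.

The first part of the proof describes both the case distinction and the intersection with $O(K^{1+\delta})$ pieces. Consequently, for an absolute constant $C$,
$$P(K)\le P((1-\eta)K)+C\,P(\eta K)+O(K^{1+\delta}).$$
Choose $\eta$ with $C\eta^\delta\le1/2$. Then $(1-\eta)^{1+\delta}+C\eta^{1+\delta}\le1-\eta/2$, and induction gives $P(K)=O(K^{1+\delta})$. The time obeys the same recurrence with $C=1$.

**The value.** Consider the problem on $a_1,\dots,a_j$, and subtract its optimum with $b_j=0$ from its optimum with $b_j=1$. By induction, this difference is $V_{j-1}+a_j$.

Split the sequence in half. Let $V$ be the final clamped value of the left half, and $V'$ that of the reversed right half. Minimizing over the two middle bits gives
$$\mathrm{val}=\mathrm{val}(\text{left})+\mathrm{val}(\text{right})+\mathbf 1[VV'<0]\,\min\{|V|,|V'|\}.$$
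Recursion adds a factor $O(\log s)$, which is absorbed by starting from a smaller $\delta$. ∎

*Proof of Theorem 6.1.* Since $f(-\theta)=f(\theta)$, it suffices to take $\theta=(1,t)/\sqrt{1+t^2}$. Then $(1+t^2)f(\theta)$ is the partial transport cost of atoms that move linearly in $t$, with penalty $\lambda(1+t^2)$. Their order changes by $O(n^2)$ adjacent exchanges, where simultaneous exchanges are processed one at a time. Group these into $O(n)$ windows of at most $n$ exchanges.

**Distinct levels.** Exchanging ranks $r$ and $r+1$ changes only $F_r$ and $G_r$ among the cumulative masses. So $O(n^2)$ differences $F_g-G_{g'}$ occur in a window. The problem $B_\ell$ depends on $\ell$ only through comparisons with these differences. The levels therefore fall into $O(n^2)$ classes of known size. For unit masses, at most $n$ levels contribute.

**Updates.** Fix a level, and exchange ranks $r$ and $r+1$. Because the intervals $J_{gi}$ are nested, $i(g)$ can change for $g\ne r$ only between the values $r$ and $r+1$. Hence the polynomial (10) changes only if $i\in\{r,r+1\}$, or if $i$ is an old or new value of $i(r-1)$, $i(r)$ or $i(r+1)$. Among the $s_g$, only $s_r$ can change. Each affected sum telescopes over an interval of gaps, which binary search finds in time $O(\log^2n)$.

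**Total cost.** The terms $\rho_g|b_g-s_g|$ and the two boundary terms of $B_\ell$ are affine in single free bits. Over a window, $B_\ell$ is thus a function with $O(n)$ pieces plus an instance of Lemma A.3 with $K=O(n)$. Summing over windows and classes gives $O(n\cdot n^2\cdot n^{1+\delta})$ pieces and operations. For unit masses, the total is $O(n^{3+\delta})$.

Every polynomial that occurs has integer coefficients of $O(L+\log n)$ bits, and every breakpoint is a root of such a polynomial of degree at most two. Comparisons can therefore be made exactly. A piece $q(t)$ contributes $\frac1\pi\int q(t)(1+t^2)^{-2}\,dt$ over its interval. This integral is elementary and can be evaluated to the required precision in time $\mathrm{poly}(L,\log n)$. ∎

## B The Balanced Distance

*Proof of Proposition 6.2.* Merge repeated atoms within each measure. The distance equals
$$\sum_{i,j}\int\gamma_{ij}(\theta)\,\langle\theta,x_i-y_j\rangle^2\,d\sigma,$$
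where $\gamma(\theta)$ is the monotone coupling. The entry $\gamma_{ij}$ depends only on the source mass projected below $x_i$ and the target mass projected below $y_j$. It is therefore constant on the cells of an arrangement of fewer than $n$ hyperplanes through the origin.

Construct this arrangement on the facets of a cube [18] and triangulate it. This gives $O(n^{d-1})$ simplicial cones, and a traversal gives $\gamma_{ij}$ on each of them.

The integral over one cone is, up to a fixed factor, a Gaussian integral of a quadratic form. Truncate it to a cube of side $O(\sqrt{L+\log n})$, replace the exponential by a Taylor polynomial of degree $O(L+\log n)$, and integrate exactly over the resulting rational polytope. In fixed dimension this takes time $\mathrm{poly}(L,\log n)$. Summing over the $O(n^2)$ pairs gives the first bound.

In the plane, sweep through the $O(n^2)$ orders as in [4], maintaining the matrix $\sum\gamma_{ij}x_iy_j^{\mathsf T}$, which determines the current quadratic form. Exchanging two source atoms changes only two of the row sums $\sum_j\gamma_{ij}y_j$. Each row sum is found by binary search in the prefix sums of $\beta_j$ and $\beta_jy_j$, and an exchange alters only $O(1)$ prefix sums. Exchanges of target atoms are symmetric. ∎
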